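\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\F{\mathfrak{F}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Local lower bounds on the distillable entanglement and other operational characteristics of infinite-dimensional quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a bipartite state $\rho$ with finite marginal entropy $S(\rho_A)$ can be obtained exactly from any nearby state by local operations and an exchange of quantum messages of small total entropy. The estimate depends only on the Bures distance and on the spectrum of $\rho_A$. It gives faithful local lower bounds on the distillable entanglement and the entanglement cost at such states, with no condition on the perturbed state. For the entanglement cost the bound is optimal for every spectrum, up to an absolute factor and a state-independent term that vanishes with the distance. For the distillable entanglement we also obtain a faithful local lower bound at states with infinite marginal entropies.
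\end{abstract}

\tableofcontents

\section{Introduction}

If a state is known to lie within trace distance $\varepsilon$ of $\rho$, then the guaranteed value of a characteristic $f$ is
$$
L_f(\rho\,|\,\varepsilon)=\inf\left\{f(\sigma)\,\middle|\,\tfrac12\|\rho-\sigma\|_1\leq\varepsilon\right\}.
$$
Shirokov \cite{LLB} calls a lower bound on this number \emph{faithful} if it tends to $f(\rho)$ as $\varepsilon\to0$. He derives such bounds from a general lemma, based on the Alicki--Fannes--Winter technique \cite{AF,W}, which requires $f$ to be locally almost affine and $\sigma$ to commute with $\rho$. Almost affinity is not available for the characteristics that say what can actually be done with an entangled state:
\begin{itemize}
\item the distillable entanglement $E_D$ under local operations and two-way classical communication (LOCC);
\item the entanglement cost $E_C$;
\item the rates of conversion between states and the distillable key.
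\end{itemize}

In this article we replace almost affinity by an operational property. We assume that $f$ does not increase under local channels, and that sending a system from one party to the other increases $f$ by at most the entropy of that system. Both $E_D$ and $E_C$ have this property. Our main result (Theorem \ref{main}) states that every such function satisfies
\begin{equation}\label{intro}
f(\sigma)\geq f(\rho)-60\,\Omega(\rho_A,\delta)-84\,g(\delta)
\end{equation}
whenever $S(\rho_A)<+\infty$ and the Bures distance between $\rho$ and $\sigma$ is at most $\delta$. Here $g(\delta)=(1+\delta)\ln(1+\delta)-\delta\ln\delta$ and
\begin{equation}\label{Om}
\Omega(\alpha,\delta)=\sup\Big\{\sum_i\lambda_it_i\ln i\ \Big|\ t_i\in[0,1],\ \sum_i\lambda_it_i^2\leq\delta^2\Big\},
\end{equation}
where $\lambda_1\geq\lambda_2\geq\ldots$ are the nonzero eigenvalues of a state $\alpha$. With $\delta=\sqrt{2\varepsilon}$, inequality (\ref{intro}) is a faithful lower bound on $L_f(\rho\,|\,\varepsilon)$. The state $\sigma$ need not commute with $\rho$, and its energy and entropies may be infinite.

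It follows that $E_D$ is continuous along every convergent sequence of states on which one marginal entropy converges to its finite value at the limit. It also follows that $E_D$ has an explicit faithful local lower bound at \emph{every} state. The function $\Omega$ cannot be improved by more than a constant factor and a term linear in $\delta$: for every marginal $\alpha$ of finite entropy, a perturbation of size $\delta$ can reduce $E_C$ by $\frac14\Omega(\alpha,\delta)-2\delta$ (Theorem \ref{opt}).

The closest earlier results concern finite-dimensional systems. Vidal \cite{V} proved continuity of asymptotic entanglement measures on open sets of distillable states. Schmitt and Sutter \cite{SS} recently proved continuity of $E_D$ at all states. Both articles derive continuity from a cheap conversion between nearby states, and we follow this strategy. For $E_C$ a finite-dimensional continuity bound, with much smaller constants than ours, is due to Winter \cite{W}. In infinite dimensions there are one-sided bounds for the entanglement of formation \cite{LCB,AFW}, and bounds for its regularization when both states obey an energy constraint \cite{QC}. What is new here is a conversion whose cost is controlled by one marginal spectrum of the target state alone, in any dimension, together with a matching lower bound for each spectrum.

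Two further ideas are borrowed. Lemma \ref{coupling} is a version of Winter's quantum coupling \cite[Proposition 5]{W} adapted to the Bures distance. Lemma \ref{basic} uses the gradual deformation of Gram matrices by queries of small weight that underlies the work of Belovs, Jeffery and Yolcu on query complexity \cite{BY,BJY}. The observation that weak nonlocal operations need little entanglement goes back to \cite{CDKL}.

We do not prove that (\ref{intro}) is optimal for $E_D$ for every spectrum, nor that the logarithm in $g(\delta)$ is necessary. The constants are not optimized. Lower semicontinuity of $E_C$ at states with two infinite marginal entropies is not decided here.

\section{Preliminaries}

\subsection{Notation}

All Hilbert spaces are separable, and all entropies and rates are measured in nats. For a vector $x$ in a tensor product we write $x_A$ for the marginal of $|x\rangle\langle x|$ on the system $A$. Identity factors are omitted. We put $\|x\|_T=\|T^{1/2}x\|$ for $T\geq0$.

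Let $\eta(t)=-t\ln t$ and $h_2(p)=\eta(p)+\eta(1-p)$, so that $h_2(p)\leq p\ln(e/p)$. The von Neumann entropy is extended homogeneously to positive trace class operators by $S(\tau)=\Tr\,\eta(\tau)-\eta(\Tr\tau)$. If $\Tr\tau=p\leq1$ and $|\emptyset\rangle$ is a unit vector orthogonal to the support of $\tau$, then
\begin{equation}\label{flag}
S\big(\tau+(1-p)|\emptyset\rangle\langle\emptyset|\big)=S(\tau)+h_2(p).
\end{equation}

The \emph{Bures distance} $\beta(\rho,\sigma)$ is the minimum of $\|\psi-\varphi\|$ over purifications $\psi$ of $\rho$ and $\varphi$ of $\sigma$. It does not increase under channels, and $\beta^2(\rho,\sigma)\leq\|\rho-\sigma\|_1$. We will often use the following standard fact \cite{H,Wilde}.
\begin{itemize}
\item[(U)] If two pure states have the same marginal on a system $X$, then a channel acting on the complement of $X$ transforms one into the other.
\end{itemize}

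By a \emph{Hamiltonian} we mean an operator $H$ on $\H_A$ with an orthonormal eigenbasis and eigenvalues $0=E_0\leq E_1\leq\ldots$ such that $\Tr\, e^{-tH}<+\infty$ for all $t>0$. The function
$$
F_H(E)=\sup\{S(\alpha)\,|\,\Tr H\alpha\leq E\}
$$
is nonnegative, nondecreasing and concave, and $F_H(E)=o(E)$ as $E\to+\infty$. Hence $\delta F_H(E/\delta)$ is nondecreasing in $\delta$ and tends to zero as $\delta\to0$ \cite[Section IV]{W}.

\subsection{The function $\Omega$}

The supremum in (\ref{Om}) can be found explicitly. If $\delta^2<1-\lambda_1$, then by continuity there is $\theta>0$ such that the numbers
$$
u_i=\min\{1,\theta^{-1}\ln i\}
$$
satisfy $\sum_i\lambda_iu_i^2=\delta^2$. If $\delta^2\geq1-\lambda_1$, we put $\theta=0$, $u_1=0$ and $u_i=1$ for $i>1$. In both cases $u_i$ maximizes $t\ln i-\theta t^2/2$ over $t\in[0,1]$. Moreover $\theta u_i\leq\ln i$, with equality if $u_i<1$. It follows that
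\begin{equation}\label{u}
\sum_i\lambda_iu_i^2\leq\delta^2,\qquad\sum_i\lambda_iu_i\leq\delta,\qquad
\theta\delta^2\leq\sum_i\lambda_iu_i\ln i=\Omega(\alpha,\delta).
\end{equation}

\begin{lemma}\label{Om-l}
Let $\alpha$ be a state on $\H_A$ and $\delta>0$.

\noindent{\rm A)} $\Omega(\alpha,\delta)\leq\delta\big(\sum_i\lambda_i\ln^2i\big)^{1/2}\leq\delta\ln\rank\,\alpha$.

\noindent{\rm B)} $\Omega(\alpha,\delta)\leq\delta\ln k+\sum_{i>k}\eta(\lambda_i)$ for all $k\in\mathbb{N}$. In particular, if $S(\alpha)<+\infty$ then $\Omega(\alpha,\delta)\to0$ as $\delta\to0$.

\noindent{\rm C)} If $H$ is a Hamiltonian and $\Tr H\alpha\leq E$, then $\Omega(\alpha,\delta)\leq\delta F_H(E/\delta)$. If $H$ is the number operator of an oscillator, then also $\Omega(\alpha,\delta)\leq\delta\ln(E+e)$.
\end{lemma}

\emph{Proof.} Let $\{t_i\}$ be admissible in (\ref{Om}). The Cauchy--Schwarz inequality gives A and the bound $m\doteq\sum_i\lambda_it_i\leq\delta$. Claim B follows from this bound, since $\lambda_i\leq1/i$.

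The uniform mixture of the first $i$ eigenstates of $H$ shows that $\ln i\leq F_H(E_{i-1})$. Ky Fan's principle gives $\sum_i\lambda_iE_{i-1}\leq E$. By concavity,
$$
\sum_i\lambda_it_i\ln i\leq mF_H(E/m)\leq\delta F_H(E/\delta).
$$
If $E_{i-1}=i-1$, the last claim follows from A and the concavity of $t\mapsto\ln^2(t+e)$ on $\mathbb{R}_+$. $\Box$

\subsection{The conversion cost}

A \emph{protocol} between Alice and Bob is a finite sequence of steps of two kinds. Either one party applies a channel to its own systems, or it sends one of its systems $M$ to the other party. The systems may change during the protocol. The \emph{cost} of a protocol on a given input is the sum of the entropies of all messages $M$ at the moments when they are sent.

Let $C(\sigma\to\rho)$ be the infimum of the costs of protocols that transform one copy of $\sigma$ \emph{exactly} into $\rho$. This quantity obeys the triangle inequality. Since Bob can prepare $\rho$ and send the system $A$, we have
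\begin{equation}\label{triv}
C(\sigma\to\rho)\leq S(\rho_A).
\end{equation}

Let $\F$ be the class of functions $f$ with values in $[0,+\infty]$, defined on the states of all bipartite systems, such that
\begin{itemize}
\item[(a)] $f$ vanishes at product states and does not increase under local channels;
\item[(b)] for any state $\omega$ of $AMB$, each of the values $f(\omega_{AM|B})$ and $f(\omega_{A|MB})$ is at most the other plus $S(\omega_M)$.
\end{itemize}
For a function vanishing at product states, membership in $\F$ is equivalent to the validity of
\begin{equation}\label{Lip}
f(\rho)\leq f(\sigma)+C(\sigma\to\rho)
\end{equation}
for all $\rho$ and $\sigma$. In particular, $f(\rho)\leq S(\rho_A)$ for $f\in\F$.

\section{Basic lemmas}

The first lemma shows that a slight filtering of a state makes it dominated by a given nearby state.

\begin{lemma}\label{coupling}
For any vectors $x$ and $\psi$ in $\H_X\otimes\H_R$ there is a contraction $K$ on $\H_X$ such that
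$$
(Kx)_X\leq\psi_X\quad\textit{and}\quad\|Kx-x\|\leq3\|x-\psi\|.
$$
\end{lemma}

\emph{Proof.} Put $X_0=\sqrt{x_X}$, $X_1=\sqrt{\psi_X}$ and $\Delta=X_1-X_0$. The Araki--Yamagami inequality $\||S|-|T|\|_2\leq\sqrt2\|S-T\|_2$ for Hilbert--Schmidt operators \cite{AY} gives $\|\Delta\|_2\leq\sqrt2\|x-\psi\|$. So it suffices to find contractions $K$ and $Y$ with
\begin{equation}\label{KY}
KX_0=X_1Y,\qquad\|KX_0-X_0\|_2\leq\tfrac{3}{\sqrt2}\|\Delta\|_2 .
\end{equation}
Indeed, then $(Kx)_X=X_1YY^*X_1\leq X_1^2$ and $\|Kx-x\|=\|KX_0-X_0\|_2$.

Assume first that $\dim\H_X<+\infty$ and that $X_0,X_1$ are invertible. For $t\in[0,1]$ let $X_t=X_0+t\Delta>0$. Define a Hermitian operator $N$ and an anti-Hermitian operator $T$, both continuous in $t$, by the equations
$$
NX_t+X_tN=2\Delta,\qquad TX_t+X_tT=\tfrac12\big(|N|X_t-X_t|N|\big).
$$
Let $N_\pm=(|N|\pm N)/2$, $G_t=T-N_-$ and $Z_t=T+N_+$. Then
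$$
G_tX_t+X_tZ_t=\Delta,\qquad G_t+G_t^*\leq0,\qquad Z_t+Z_t^*\geq0.
$$
By the last two relations, the solutions of $\dot K_t=G_tK_t$ and $\dot Y_t=-Z_tY_t$ with $K_0=Y_0=I$ are contractions. By the first one, $\frac{d}{dt}(X_tY_t)=G_tX_tY_t$. Hence $K_tX_0=X_tY_t$ for all $t$, and
$$
\|K_1X_0-X_0\|_2\leq\int_0^1\|G_tX_tY_t\|_2\,dt\leq\int_0^1\|G_tX_t\|_2\,dt.
$$
In a basis in which $X_t$ is diagonal with entries $s_i$ we have
$$
N_{ij}=\frac{2\Delta_{ij}}{s_i+s_j},\qquad T_{ij}=\frac{s_j-s_i}{2(s_i+s_j)}\,|N|_{ij}.
$$
Symmetrizing in $i,j$ we get
$$
\|NX_t\|_2^2=\sum_{i,j}\frac{2(s_i^2+s_j^2)}{(s_i+s_j)^2}|\Delta_{ij}|^2\leq2\|\Delta\|_2^2.
$$
Also $\|TX_t\|_2\leq\frac12\||N|X_t\|_2=\frac12\|NX_t\|_2$ and $\|N_-X_t\|_2\leq\|NX_t\|_2$. Thus $\|G_tX_t\|_2\leq\frac{3}{\sqrt2}\|\Delta\|_2$, and (\ref{KY}) holds with $K=K_1$ and $Y=Y_1$.

In general, approximate $X_0$ and $X_1$ in the Hilbert--Schmidt norm by positive operators $X_0^{n}$ and $X_1^{n}$ with a common finite-dimensional support. Extend the corresponding contractions by zero, and pass to a subsequence along which both converge in the weak operator topology. The equality in (\ref{KY}) passes to the limit. So does the inequality, because the Hilbert--Schmidt norm is lower semicontinuous in this topology. $\Box$\medskip

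The second lemma is the main tool. It converts a state into another one whose purification has the same marginal on the reference system.

\begin{lemma}\label{basic}
Let $x,y$ be unit vectors in $\H_{ABR}$ such that $x_R=y_R$ and $S(x_A),S(y_A)<+\infty$. Let $D$ be an operator on $\H_A$ with $\kappa I\leq D\leq I$, where $\kappa>0$. Then the vectors
$$
v^\pm=\tfrac12\left(D^{-1/2}(x-y)\pm D^{1/2}(x+y)\right)
$$
have the same squared norm $W=\frac14\big(\|x+y\|^2_D+\|x-y\|^2_{D^{-1}}\big)$, and
\begin{equation}\label{b-ineq}
C(x_{AB}\to y_{AB})\leq S(v^+_A)+S(v^-_A)+2W\ln\frac{2e^3}{\kappa W}.
\end{equation}
\end{lemma}

\begin{remark}
If $\|x-y\|\leq\delta\leq1$ and $D=\delta I$, then $W\leq5\delta/4$. So the whole conversion is paid for as if the system $A$ travelled with probability of order $\delta$. In infinite dimensions a scalar $D$ is not enough, because $x-y$ may lie in a part of $\H_A$ that is very expensive to send. We will take $D$ close to $I$ on that part.
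\end{remark}

\emph{Proof.} Regard the pair $\xi=(x,y)$ as a vector in $(\H_A\oplus\H_A)\otimes\H_{BR}$, where Alice holds the first factor. For $s\in[0,1]$ let $\Gamma_s=(1-s)I\oplus sI$. The unit vectors $\chi_s=\Gamma_s^{1/2}\xi$ join $\chi_0=(x,0)$ with $\chi_1=(0,y)$. We move along this path in finitely many steps.\smallskip

\emph{One step.} Let $s<s'$, and let $q,q':\H_A\oplus\H_A\to\H_A$ be operators such that
\begin{equation}\label{step}
q^*q\leq\Gamma_s,\qquad q^*q-q'^*q'=\Gamma_s-\Gamma_{s'}=(s'-s)\big(I\oplus(-I)\big).
\end{equation}
We claim that $\chi_s$ can be transformed into $\chi_{s'}$, without touching $R$, at the cost
\begin{equation}\label{s-cost}
S((q\xi)_A)+S((q'\xi)_A)+2h_2(\|q\xi\|^2).
\end{equation}
For any bounded operator $Y$ on $\H_R$, (\ref{step}) gives
$$
\langle q\xi|Y|q\xi\rangle-\langle q'\xi|Y|q'\xi\rangle=(s'-s)\big(\langle x|Y|x\rangle-\langle y|Y|y\rangle\big)=0.
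$$
Hence $(q\xi)_R=(q'\xi)_R$, and in particular $\|q\xi\|=\|q'\xi\|$.

Put $V=(\Gamma_s-q^*q)^{1/2}=(\Gamma_{s'}-q'^*q')^{1/2}$. Introduce systems $\tilde A$ and $M$ with spaces $\H_A\oplus\H_A\oplus\mathbb{C}|\emptyset\rangle$ and $\H_A\oplus\mathbb{C}|\emptyset\rangle$. Define $J:\H_A\oplus\H_A\to\H_{\tilde AM}$ by
$$
J\phi=V\phi\otimes|\emptyset\rangle+|\emptyset\rangle\otimes q\phi,
$$
and define $J'$ in the same way with $q'$ in place of $q$.

Since $J^*J=\Gamma_s$, the vectors $\chi_s$ and $J\xi$ have the same marginal on $BR$. By (U), Alice can pass from $\chi_s$ to $J\xi$. She then sends $M$ to Bob. The vectors $J\xi$ and $J'\xi$ have the same marginal on $\tilde AR$, namely
$$
(V\xi)_{\tilde AR}+|\emptyset\rangle\langle\emptyset|\otimes(q\xi)_R.
$$
So Bob, who now holds $MB$, can pass from $J\xi$ to $J'\xi$. He returns $M$. Since $J'^*J'=\Gamma_{s'}$, Alice can pass from $J'\xi$ to $\chi_{s'}$. By (\ref{flag}), the entropies of the two messages add up to (\ref{s-cost}).\smallskip

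\emph{The ends of the path.} For any $s<s'$ the row operators $q=\sqrt{s'-s}\,(I,0)$ and $q'=\sqrt{s'-s}\,(0,I)$ satisfy (\ref{step}). The cost of the corresponding step is
\begin{equation}\label{crude}
(s'-s)\big(S(x_A)+S(y_A)\big)+2h_2(s'-s).
\end{equation}

\emph{The interior of the path.} Choose $s_0\in(0,1)$ and put
$$
\gamma_k=\kappa s_k(1-s_k),\qquad s_{k+1}=s_k+\gamma_k.
$$
The sequence $s_k$ increases to $1$. Let $a=\frac12(D^{-1/2}+D^{1/2})$ and $b=\frac12(D^{-1/2}-D^{1/2})$. These operators commute, $a^2-b^2=I$ and $b^2\leq a^2\leq\kappa^{-1}I$. For the step from $s_k$ to $s_{k+1}$ take
$$
q=\sqrt{\gamma_k}\,(a,-b),\qquad q'=\sqrt{\gamma_k}\,(b,-a).
$$
The equality in (\ref{step}) follows from $a^2-b^2=I$. The inequality holds because
$$
q\Gamma_{s_k}^{-1}q^*=\gamma_k\Big(\frac{a^2}{1-s_k}+\frac{b^2}{s_k}\Big)\leq\frac{\gamma_k}{\kappa s_k(1-s_k)}\,I=I.
$$
We have $q\xi=\sqrt{\gamma_k}\,v^+$ and $q'\xi=\sqrt{\gamma_k}\,v^-$. So $\|v^+\|=\|v^-\|$, and the parallelogram law gives the formula for $W$. Note that $0<W\leq1/\kappa$. The cost of the step is
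$$
\gamma_k\big(S(v_A^+)+S(v_A^-)\big)+2h_2(\gamma_kW).
$$
For $s\in[s_k,s_{k+1}]$ we have $s\leq2s_k$ and hence $s(1-s)\leq2s_k(1-s_k)$. Since $\sum_k\gamma_k\leq1$, we obtain
\begin{align*}
\sum_kh_2(\gamma_kW)&\leq W\sum_k\gamma_k\Big(\ln\frac{e}{\kappa W}+\ln\frac1{s_k(1-s_k)}\Big)\\
&\leq W\Big(\ln\frac{e}{\kappa W}+\int_0^1\ln\frac{2}{s(1-s)}\,ds\Big)=W\ln\frac{2e^3}{\kappa W}.
\end{align*}
Thus, for any $s_0$ and $n$, the cost of passing from $\chi_{s_0}$ to $\chi_{s_n}$ does not exceed the r.h.s. of (\ref{b-ineq}). Add the steps from $0$ to $s_0$ and from $s_n$ to $1$. By (\ref{crude}), their costs are arbitrarily small if $s_0$ is small and $n$ is large. $\Box$

\section{The general local lower bound}

For a state $\alpha$ on $\H_A$ and $\delta>0$ put
$$
B(\alpha,\delta)=60\,\Omega(\alpha,\delta)+84\,g(\delta).
$$

\begin{theorem}\label{main}
Let $\rho$ be a state of $AB$ with $S(\rho_A)<+\infty$, and let $\sigma$ be any state of $AB$ with $\beta(\rho,\sigma)\leq\delta$. Then
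\begin{equation}\label{m-1}
C(\sigma\to\rho)\leq B(\rho_A,\delta).
\end{equation}
Consequently, every $f\in\F$ satisfies $f(\sigma)\geq f(\rho)-B(\rho_A,\delta)$ and has the faithful local lower bound
\begin{equation}\label{m-2}
L_f(\rho\,|\,\varepsilon)\geq f(\rho)-B(\rho_A,\sqrt{2\varepsilon}),\qquad\varepsilon\in(0,1].
\end{equation}
\end{theorem}

\begin{remark}
No convexity, additivity or continuity of $f$ is assumed. The roles of the two parties can be exchanged. The Bures form of the bound is stronger than (\ref{m-2}) for perturbations whose Bures and trace distances are of the same order.
\end{remark}

\emph{Proof.} By (\ref{Lip}) and Lemma \ref{Om-l}B it suffices to prove (\ref{m-1}). Write $\rho_A=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and $\Omega=\Omega(\rho_A,\delta)$. On the space $\H_{A'}=\supp\rho_A\oplus\mathbb{C}|*\rangle$ define an operator $L$ by $Le_i=(\ln i)e_i$ and $L|*\rangle=0$. Since $\Tr\, e^{-2L-I}\leq e^{-1}(1+\pi^2/6)<1$, nonnegativity of the relative entropy gives
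\begin{equation}\label{S-L}
S(\tau)\leq2\,\Tr L\tau+\Tr\tau
\end{equation}
for any positive trace class operator $\tau$ on $\H_{A'}$.

If $\delta\geq1$ then $\Omega=\Tr L\rho_A$, and (\ref{m-1}) follows from (\ref{triv}) and (\ref{S-L}). Let $\delta<1$. Take $\theta$ and $u_i$ as in (\ref{u}). Let $P$ be the projector on the span of the finitely many $e_i$ with $u_i<1$, and let $Q=I_A-P$. Choose purifications $\psi$ of $\rho$ and $\varphi$ of $\sigma$ in $\H_{ABR}$ with $\|\psi-\varphi\|\leq\delta$. By (\ref{u}), and because $\ln i=\theta u_i$ when $u_i<1$,
\begin{equation}\label{PQ}
\|Q\psi\|\leq\delta,\qquad\|LP\psi\|\leq\theta\delta,\qquad\Tr LQ\rho_A\leq\Omega,\qquad\theta\delta^2\leq\Omega.
\end{equation}

\emph{Step 1: truncation.} Alice applies the channel $\varrho\mapsto P\varrho P+(\Tr Q\varrho)|*\rangle\langle*|$. The resulting state has a purification
$$
\hat x=x+|*\rangle\otimes\zeta,\qquad x=P\varphi,
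$$
where $\zeta\in\H_B\otimes\H_{R'}$ and the reference space is now $\H_R\oplus\H_{R'}$. We have
$$
\|x-\psi\|^2=\|P(\varphi-\psi)\|^2+\|Q\psi\|^2\leq2\delta^2,\qquad
\|\zeta\|^2=\|Q\varphi\|^2\leq\|Q\varphi\|\leq2\delta.
$$

\emph{Step 2: the intermediate state.} Lemma \ref{coupling} gives a contraction $K$ on $\H_{AB}$ such that the vector $z=Kx$ satisfies
\begin{equation}\label{z}
z_{AB}\leq\rho,\qquad\|z-x\|\leq3\sqrt2\,\delta,\qquad\|z-\psi\|\leq4\sqrt2\,\delta.
\end{equation}
Enlarge Bob's space to $\H_{B'}=\H_B\oplus\H_G$, where $\H_G$ is a copy of $\H_{AB}$. Regard $\zeta'=\sqrt{I-K^*K}\,x$ as a vector in $\H_G\otimes\H_R$, and put
$$
\hat y=z+|*\rangle\otimes(\zeta+\zeta').
$$
The three summands have mutually orthogonal supports in $\H_{A'B'}$, and $z_R+\zeta'_R=x_R$. So $\hat x$ and $\hat y$ have the same marginal on the reference system. Their marginals on $A'$ have finite entropy by (\ref{S-L}). Also,
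$$
\|\zeta'\|^2=\|x\|^2-\|z\|^2\leq2\|x-z\|\leq6\sqrt2\,\delta.
$$

\emph{Step 3: passing from $\hat x$ to $\hat y$.} Apply Lemma \ref{basic} with $\kappa=\delta$ and
$$
De_i=\max\{\delta,u_i\}e_i,\qquad D|*\rangle=|*\rangle.
$$
On the range of $P$ we have $LD\leq LD^{-1}\leq\theta I$. On its orthogonal complement in $\H_{A'}$ we have $D=I$. Both $t_i=\delta$ and $t_i=u_i$ are admissible in (\ref{Om}), and $z_A\leq\rho_A$. Therefore
$$
\|z\|^2_{LD}\leq\|\psi\|^2_{LD}\leq2\Omega,\qquad\|z\|_D^2\leq\|\psi\|_D^2\leq2\delta.
$$
Writing $x=P\psi+P(\varphi-\psi)$ and using (\ref{PQ}) we get
$$
\|x\|_{LD}\leq\sqrt{2\Omega}+\sqrt\theta\,\delta\leq(\sqrt2+1)\sqrt\Omega,\qquad
\|x\|_D\leq\sqrt{2\delta}+\delta\leq(\sqrt2+1)\sqrt\delta.
$$
As $(2\sqrt2+1)^2<16$, it follows that
$$
\|x+z\|^2_{LD}\leq16\,\Omega,\qquad\|x+z\|^2_D\leq16\,\delta.
$$
Since $Qx=0$, (\ref{PQ}) and (\ref{z}) give
$$
\|x-z\|^2_{LD^{-1}}\leq\theta\|x-z\|^2+\Tr LQz_A\leq19\,\Omega,\qquad\|x-z\|^2_{D^{-1}}\leq18\,\delta.
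$$
Consequently,
$$
4W=\|x+z\|_D^2+\|x-z\|^2_{D^{-1}}+4\|\zeta\|^2+2\|\zeta'\|^2\leq(16+18+8+17)\,\delta<60\,\delta.
$$
By (\ref{S-L}), the parallelogram law and the equality $L|*\rangle=0$,
$$
S(v^+_{A'})+S(v^-_{A'})\leq\|x+z\|^2_{LD}+\|x-z\|^2_{LD^{-1}}+2W\leq35\,\Omega+2W.
$$
The function $W\mapsto W\ln(2e^4/(\delta W))$ increases on $(0,15\delta]$, and $2e^4<15e^2$. Hence Lemma \ref{basic} yields
\begin{equation}\label{c-3}
C(\hat x_{A'B'}\to\hat y_{A'B'})\leq35\,\Omega+2W\ln\frac{2e^4}{\delta W}\leq35\,\Omega+60\,\delta\ln\frac e\delta.
\end{equation}

\emph{Step 4: filling in the remainder.} Let $\tau=\rho-z_{AB}\geq0$. By (\ref{z}),
$$
w\doteq\Tr\tau=1-\|z\|^2\leq2\|\psi-z\|\leq12\,\delta.
$$
Alice measures whether her system is in the state $|*\rangle$ and sends the outcome to Bob. This message has entropy $h_2(w)$. If the outcome is $*$, both discard their systems, and Bob prepares $\tau/w$ and sends its part $A$ to Alice. Otherwise he sends $|\emptyset\rangle$ and both keep their systems. By (\ref{flag}), this message has entropy $S(\tau_A)+h_2(w)$. After the records are discarded, the state is $z_{AB}+\tau=\rho$.

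By (\ref{PQ}) and (\ref{z}) we have $\Tr LQ\tau_A\leq\Omega$ and
$$
\Tr LP\tau_A=\|\psi\|^2_{LP}-\|z\|^2_{LP}\leq2\,\mathrm{Re}\langle LP\psi|\psi-z\rangle\leq8\sqrt2\,\theta\delta^2\leq8\sqrt2\,\Omega.
$$
So $S(\tau_A)\leq25\,\Omega+w$ by (\ref{S-L}). Since $h_2(w)\leq w\ln(e/w)\leq w\ln(1/\delta)+\delta$, the cost of this step is at most $25\,\Omega+24\,\delta\ln(e/\delta)$.

Adding (\ref{c-3}) and using $\delta\ln(e/\delta)\leq g(\delta)$ we obtain (\ref{m-1}). $\Box$

\begin{corollary}\label{energy}
Let $f\in\F$.

\noindent{\rm A)} Let $\beta(\rho,\sigma)\leq\delta$, and let $\Tr H\rho_A\leq E$ for a Hamiltonian $H$. Then
\begin{equation}\label{en}
f(\rho)-f(\sigma)\leq60\,\delta F_H(E/\delta)+84\,g(\delta).
\end{equation}
In particular, $f$ is uniformly continuous on the set $\{\rho\,|\,\Tr H\rho_A\leq E\}$. For the number operator of an oscillator, $F_H(E/\delta)$ can be replaced by $\ln(E+e)$.

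\noindent{\rm B)} If $\rho_n\to\rho$ and $S([\rho_n]_A)\to S(\rho_A)<+\infty$, then $f(\rho_n)\to f(\rho)$.
\end{corollary}

\begin{remark}
For $n$ copies of $A$ with the sum of their Hamiltonians and total energy $nE$, the first term in (\ref{en}) equals $60\,n\delta F_H(E/\delta)$. So (\ref{en}) is a one-sided form of asymptotic continuity in which only one of the two states is constrained.
\end{remark}

\emph{Proof.} Claim A follows from Theorem \ref{main} and Lemma \ref{Om-l}C. In B, (\ref{m-2}) gives $\liminf_nf(\rho_n)\geq f(\rho)$. For the opposite inequality choose positive $\delta_n\to0$ with $\delta_n\geq\beta(\rho_n,\rho)$, and apply Theorem \ref{main} at $\rho_n$. Each eigenvalue of $[\rho_n]_A$ converges to the corresponding eigenvalue $\lambda_i$ of $\rho_A$, and the entropies converge. Hence Lemma \ref{Om-l}B gives
$$
\limsup_n\Omega([\rho_n]_A,\delta_n)\leq\sum_{i>k}\eta(\lambda_i)
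$$
for all $k$. So this limit is zero, and $\limsup_nf(\rho_n)\leq f(\rho)$. $\Box$\medskip

Now let $\rho$ be an arbitrary state, and let $P_d$ be the projector on $d$ leading eigenvectors of $\rho_A$. Denote by $\rho^{(d)}$ the image of $\rho$ under Alice's channel
$$
\varrho\mapsto P_d\varrho P_d+\big(\Tr(I-P_d)\varrho\big)|*\rangle\langle*|.
$$

\begin{corollary}\label{all}
Let $f\in\F$, $d\in\mathbb{N}$, and let $\rho,\sigma$ be any states with $\beta(\rho,\sigma)\leq\delta$. Then
\begin{equation}\label{all-1}
f(\sigma)\geq f(\rho^{(d)})-B(\rho_A^{(d)},\delta)\geq f(\rho^{(d)})-60\,\delta\ln(d+1)-84\,g(\delta).
\end{equation}
With $\delta=\sqrt{2\varepsilon}$ and $d=\lceil1/\delta\rceil$ this is a faithful local lower bound at every state $\rho$ at which $f$ is lower semicontinuous.
\end{corollary}

\emph{Proof.} Apply the above channel to both states. This increases neither $f(\sigma)$ nor the Bures distance. Then use Theorem \ref{main} and Lemma \ref{Om-l}A. Since $\rho^{(d)}\to\rho$ and $f(\rho^{(d)})\leq f(\rho)$, lower semicontinuity gives $f(\rho^{(d)})\to f(\rho)$. $\Box$

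\section{Operational characteristics of bipartite states}

\subsection{The distillable entanglement}

Let $\Phi_k$ be the maximally entangled state on $\mathbb{C}^k\otimes\mathbb{C}^k$. LOCC protocols have finitely many rounds, and asymptotic transformations are understood with an error that vanishes in the trace norm. The \emph{distillable entanglement} $E_D(\rho)$ is the supremum of all $R$ such that $\rho^{\otimes n}$ can be asymptotically transformed into $\Phi_{\lceil e^{nR}\rceil}$ by LOCC. The \emph{entanglement cost} $E_C(\rho)$ is the infimum of all $R$ for which the reverse transformation is possible. Recall that $\Phi_k$ can be transformed into $\Phi_l$ by LOCC if $l\leq k$.

\begin{lemma}\label{asym}
If $r>C(\sigma\to\rho)$, then $\sigma^{\otimes n}\otimes\Phi_{\lceil e^{nr}\rceil}$ can be asymptotically transformed into $\rho^{\otimes n}$ by LOCC.
\end{lemma}

\emph{Proof.} Run a protocol of cost less than $r$ on $n$ copies in parallel. Each message is then in a state $\omega^{\otimes n}$ with $S(\omega)<+\infty$. By the law of large numbers, for any $\nu>0$ it lies with probability tending to one in a subspace of dimension at most $e^{n(S(\omega)+\nu)}$. Project the message on this subspace and teleport it. The errors of the finitely many projections add up and tend to zero. For small $\nu$ the product of the dimensions is at most $e^{nr}$. $\Box$

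\begin{proposition}\label{ED}
The function $E_D$ belongs to $\F$. So Theorem \ref{main} and Corollary \ref{energy} hold for $f=E_D$. The bound (\ref{all-1}) on $E_D$, with $\delta=\sqrt{2\varepsilon}$ and $d=\lceil1/\delta\rceil$, is faithful at every state, including states with $E_D(\rho)=+\infty$.
\end{proposition}

\emph{Proof.} To verify (\ref{Lip}), let $r>C(\sigma\to\rho)$ and $R>0$ be such that $r+R<E_D(\rho)$. We must show that $E_D(\sigma)\geq R$. Put $k_n=\lceil e^{nr}\rceil$ and $l_n=\lceil e^{nR}\rceil$. By Lemma \ref{asym} there are LOCC channels $\Lambda_n$ with
$$
\|\Lambda_n(\sigma^{\otimes n}\otimes\Phi_{k_n})-\Phi_{k_n}\otimes\Phi_{l_n}\|_1\to0.
$$

We first show that $E_D(\sigma)>0$. The state $\pi_k=k^{-1}\sum_i|ii\rangle\langle ii|$ can be prepared by LOCC, and $\pi_k\geq\Phi_k/k$. So the overlap of $\Lambda_n(\sigma^{\otimes n}\otimes\pi_{k_n})$ with $\Phi_{k_nl_n}$ is at least $(1-o(1))/k_n$. This exceeds $1/(k_nl_n)$ for large $n$. A state on $\mathbb{C}^k\otimes\mathbb{C}^k$ whose overlap with $\Phi_k$ exceeds $1/k$ has positive distillable entanglement \cite{HH}. Hence $E_D(\sigma)>R_0$ for some $R_0>0$.

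Now fix $m\in\mathbb{N}$. Distill $\Phi_{k_n}$ from $\lceil nr/R_0\rceil$ copies of $\sigma$. Then apply $\Lambda_n$ to $m$ fresh blocks $\sigma^{\otimes n}$ in turn, each time reusing the returned state $\Phi_{k_n}$. This produces $\Phi_{l_n}^{\otimes m}$ with an error that vanishes as $n\to+\infty$. Thus $E_D(\sigma)\geq mR/(m+r/R_0)$, and it remains to let $m\to+\infty$.

For the last claim we need lower semicontinuity of $E_D$. The finite-dimensional argument (cf.\ \cite{TMGL}) works here as well. The hashing inequality $E_D(\omega)\geq S(\omega_B)-S(\omega)$ for finite-dimensional states \cite{DW} and the Fannes inequality show that
$$
E_D(\rho)=\sup\ \tfrac1n\big(S(\omega_B)-S(\omega)\big),\qquad\omega=\Lambda(\rho^{\otimes n}).
$$
The supremum is over all $n$ and all LOCC channels $\Lambda$ with finite-dimensional output. Each function under the supremum is continuous in $\rho$. $\Box$

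\begin{example}
Let $\rho_*$ be a pure state whose marginal has the eigenvalues
$$
\lambda_i=\frac{1}{c\,(i+4)\ln^2(i+4)},\qquad i\geq1,
$$
where $c$ is the normalizing constant. This is the spectrum of \cite[Example 2]{LLB}, and $E_D(\rho_*)=+\infty$. Corollary \ref{all} gives the exact rate of divergence over all perturbations, pure or mixed:
\begin{equation}\label{ex}
\inf\{E_D(\sigma)\,|\,\beta(\rho_*,\sigma)\leq\delta\}=\frac2c\ln\frac1\delta+O(1)\quad\textrm{as }\ \delta\to0.
\end{equation}

Indeed, comparison with integrals gives $p_d\doteq\sum_{i>d}\lambda_i\sim1/(c\ln d)$ and
$$
\sum_{i\leq d}\eta(\lambda_i)=c^{-1}\ln\ln d+O(1),\qquad\sum_{i\leq d}\lambda_i\ln^2(i+1)=O(\ln d).
$$
Let $\sigma_d$ be the pure state proportional to $P_d\rho_*P_d$. Its distillable entanglement is its marginal entropy, which equals $c^{-1}\ln\ln d+O(1)$. Since $\beta^2(\rho_*,\sigma_d)\leq2p_d$, the choice $d=\lceil\exp(4/(c\delta^2))\rceil$ proves ``$\leq$'' in (\ref{ex}).

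Alice obtains $\sigma_d$ from $\rho_*^{(d)}$ by a measurement with probability $1-p_d$. So $E_D(\rho_*^{(d)})\geq c^{-1}\ln\ln d-O(1)$. In the ordered spectrum of $[\rho_*^{(d)}]_A$ the number $\lambda_i$ has index at most $i+1$, and $p_d$ has index at most $1/p_d$. Hence Lemma \ref{Om-l}A gives $\Omega([\rho_*^{(d)}]_A,\delta)=O(\delta\sqrt{\ln d})$. The first inequality in (\ref{all-1}) with $d=\lceil\exp(\delta^{-2})\rceil$ proves ``$\geq$''. The second inequality in (\ref{all-1}), which uses only the rank, would give half of the leading term.
\end{example}

\subsection{The entanglement cost and related measures}

Let $E_F$ be the entanglement of formation, defined by countable decompositions into pure states. Let $E_{sq}=\frac12\inf I(A\!:\!B|E)$ be the squashed entanglement. We use the properties of these functions in infinite dimensions described in \cite{SQ}.

\begin{proposition}
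The functions $E_C$, $E_F$ and $E_{sq}$ belong to $\F$. If $f\in\F$, then the function $\rho\mapsto\limsup_nf(\rho^{\otimes n})/n$ also belongs to $\F$. So Theorem \ref{main} and Corollaries \ref{energy} and \ref{all} apply to all of them.
\end{proposition}

\emph{Proof.} For $E_C$, inequality (\ref{Lip}) is immediate from Lemma \ref{asym}. Property (a) of $E_F$ and $E_{sq}$ is standard. For a pure state $\psi$ of $AMB$, each of $S(\psi_A)$ and $S(\psi_B)$ is at most the other plus $S(\psi_M)$. Averaging over a decomposition and using concavity of the entropy gives (b) for $E_F$. For $E_{sq}$, property (b) follows from
$$
I(A\!:\!MB|E)=I(A\!:\!M|E)+I(A\!:\!B|ME)\leq2S(\omega_M)+I(AM\!:\!B|E)
$$
and symmetry. The claim about regularization follows from additivity of the entropy. $\Box$

\subsection{Conversion rates and the distillable key}

Near a distillable state the entanglement needed in Lemma \ref{asym} can be taken from the input itself. This gives a bound on the distillable key $K_D$, the optimal rate of obtaining private bits by LOCC \cite{HHHO}. We do not claim that $K_D$ belongs to $\F$.

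\begin{proposition}
Let $S(\rho_A)<+\infty$, $\beta(\rho,\sigma)\leq\delta$ and $b\doteq B(\rho_A,\delta)<E_D(\rho)$. Then $\sigma^{\otimes n}$ can be asymptotically transformed into $\rho^{\otimes\lfloor nR\rfloor}$ by LOCC for every $R\in(0,1-b/E_D(\rho))$. In particular,
$$
K_D(\sigma)\geq\big(1-b/E_D(\rho)\big)K_D(\rho).
$$
\end{proposition}

\emph{Proof.} By Proposition \ref{ED} and Theorem \ref{main},
$$
(1-R)E_D(\sigma)\geq(1-R)(E_D(\rho)-b)>Rb.
$$
So $n-\lfloor nR\rfloor$ copies of $\sigma$ yield enough entanglement to convert the other $\lfloor nR\rfloor$ copies into $\rho$ by Lemma \ref{asym}. The last claim follows by composing this conversion with key distillation from $\rho$. $\Box$

\section{Accuracy of the bound}

We now show that $\Omega$ describes the worst case for each marginal state separately.

\begin{theorem}\label{opt}
Let $\alpha$ be a state on $\H_A$ with finite entropy, let $\dim\H_B=+\infty$ and let $\delta>0$. There are states $\rho$ and $\sigma$ of $AB$ with $\rho_A=\sigma_A=\alpha$ and $\|\rho-\sigma\|_1\leq\delta^2/2$ such that
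$$
C(\sigma\to\rho)\geq f(\rho)-f(\sigma)\geq\tfrac14\,\Omega(\alpha,\delta)-2\delta\quad\textit{for }\ f=E_C,\ E_F,\ E_{sq}.
$$
\end{theorem}

\begin{remark}
These states satisfy $\beta(\rho,\sigma)\leq\delta$, so both forms of Theorem \ref{main} are matched. For example, with $\delta=\sqrt{2\varepsilon}$,
$$
\tfrac14\,\Omega(\alpha,\delta)-2\delta\ \leq\sup_{\rho:\,\rho_A=\alpha}\big(E_C(\rho)-L_{E_C}(\rho\,|\,\varepsilon)\big)\ \leq\ 60\,\Omega(\alpha,\delta)+84\,g(\delta).
$$
\end{remark}

\emph{Proof.} We use partially dephased versions of the flower states of \cite{CW}. Let $\{|m,k\rangle\}$, where $m\in\{0,1\}$ and $1\leq k\leq d$, be a basis in $\mathbb{C}^{2d}$. Define isometries $V_m:\mathbb{C}^d\to\mathbb{C}^{2d}\otimes\mathbb{C}^{2d}$ by $V_m|k\rangle=|m,k\rangle\otimes|m,k\rangle$. Let $U$ be the Fourier transform on $\mathbb{C}^d$. For $r\in[0,1]$ put
$$
\omega_{d,r}=\frac1{2d}\Big(V_0V_0^*+V_1V_1^*+\sqrt{1-r^2}\,\big(V_1UV_0^*+V_0U^*V_1^*\big)\Big).
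$$
These states have maximally mixed marginals, and
\begin{equation}\label{f-1}
\|\omega_{d,0}-\omega_{d,r}\|_1=1-\sqrt{1-r^2}\leq r^2.
\end{equation}
Christandl and Winter \cite{CW} proved that
\begin{equation}\label{f-2}
E_{sq}(\omega_{d,0})=\ln2+\tfrac12\ln d.
\end{equation}
Let $p=(1-r)/2$. The state $\omega_{d,r}$ is the uniform mixture of the $2d$ pure states given by the vectors
$$
\sqrt{1-p}\,V_0|k\rangle+\sqrt p\,V_1U|k\rangle,\qquad\sqrt p\,V_0U^*|k\rangle+\sqrt{1-p}\,V_1|k\rangle.
$$
Each of them has marginal entropy $h_2(p)+p\ln d$. Hence
\begin{equation}\label{f-3}
E_F(\omega_{d,r})\leq\ln2+\tfrac12(1-r)\ln d.
\end{equation}

We place such states on dyadic blocks of the spectrum of $\alpha=\sum_i\lambda_i|e_i\rangle\langle e_i|$. For $j\geq1$ with $2^{j+1}\leq\rank\,\alpha$ let
$$
I_j=\{2^j+1,\ldots,2^{j+1}\},\qquad d_j=2^{j-1},\qquad m_j=2^j\lambda_{2^{j+1}}.
$$
Sums over $I_{j+1}$ are taken over those indices $2^{j+1}<i\leq2^{j+2}$ that do not exceed $\rank\,\alpha$. We have $\sum_jm_j\leq1$ and $\sum_{i\in I_{j+1}}\lambda_i\leq2m_j$. With $u_i$ as in (\ref{u}), define $r_j\in[0,1]$ by
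$$
2m_jr_j^2=\sum_{i\in I_{j+1}}\lambda_iu_i^2.
$$
Then $\sum_jm_jr_j^2\leq\delta^2/2$, and hence $\sum_jm_jr_j\leq\delta/\sqrt2$. By the Cauchy--Schwarz inequality,
$$
\sum_{i\in I_{j+1}}\lambda_iu_i\ln i\leq2m_jr_j\ln(8d_j).
$$
The indices $i\leq4$ contribute at most $\delta\ln4$ to $\Omega(\alpha,\delta)$. Since $\ln4+\sqrt2\ln8<5$, we get
$$
\Omega(\alpha,\delta)\leq2\sum_jm_jr_j\ln d_j+5\delta.
$$
So there is a finite set $\mathcal J$ of indices with
\begin{equation}\label{f-4}
\tfrac12\sum_{j\in\mathcal J}m_jr_j\ln d_j\geq\tfrac14\,\Omega(\alpha,\delta)-2\delta.
\end{equation}

For $j\in\mathcal J$ identify Alice's space $\mathbb{C}^{2d_j}$ with the span of $\{e_i\}_{i\in I_j}$, and let $\Pi_j$ be the projector on this span. Identify Bob's spaces with mutually orthogonal subspaces of $\H_B$, all orthogonal to a unit vector $|o\rangle$. The operator $\alpha'=\alpha-\sum_{j\in\mathcal J}\lambda_{2^{j+1}}\Pi_j$ is positive. Put
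$$
\rho=\sum_{j\in\mathcal J}m_j\omega_{d_j,0}+\alpha'\otimes|o\rangle\langle o|,\qquad
\sigma=\sum_{j\in\mathcal J}m_j\omega_{d_j,r_j}+\alpha'\otimes|o\rangle\langle o|.
$$
Then $\rho_A=\sigma_A=\alpha$, and $\|\rho-\sigma\|_1\leq\delta^2/2$ by (\ref{f-1}).

Bob can measure the index of the summand, and $E_{sq}$ does not increase on average under local measurements. The function $E_F$ is convex. So (\ref{f-2}) and (\ref{f-3}) give
$$
E_{sq}(\rho)-E_F(\sigma)\geq\tfrac12\sum_{j\in\mathcal J}m_jr_j\ln d_j.
$$
On states with a finite marginal entropy, $E_C$ equals the regularization of $E_F$ \cite{YKHL}. Since $E_{sq}$ is additive and $E_{sq}\leq E_F$, we have $E_{sq}\leq E_C\leq E_F$ on such states. The theorem now follows from (\ref{f-4}) and (\ref{Lip}). $\Box$

\end{document}
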